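# THE ORDER OF THE SWEEP IN NAG-GS: SHARP COMPLEXITY AND A CONVERSE TO YOUNG'S THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The NAG-GS optimizer discretizes a Nesterov-type flow by a Gauss-Seidel sweep over the unknowns $x_1,\dots,x_n,v_1,\dots,v_n$. Such a sweep can be run in $(2n)!$ orders. We determine, up to absolute constants, the complexity of every one of them on strongly convex quadratics with a large condition number $\kappa$. It equals $\sqrt\kappa+\kappa\log m$, where $m$ is the number of times per cycle that the sweep passes from an $x$ to a $v$. The term $\kappa\log m$ cannot be removed by any time-invariant linear momentum rule applied coordinatewise, however long its memory. For sparse problems we characterize the orders that accelerate. Following each sweep by its reverse always restores some acceleration, and the exponent of $\kappa$ is then exactly $1/2$ or exactly $3/4$. Finally, we obtain a converse to Young's theorem on over-relaxation: a Gauss-Seidel scheme with memory can accelerate on a sparsity pattern only if that pattern is consistently ordered.

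## 1 INTRODUCTION

Leplat et al. (2022) derive NAG-GS by treating the lower triangular part of a $2n\times2n$ matrix implicitly. Which entries are lower triangular depends on how the unknowns are numbered. Their algorithm lists all of $x$ before $v$. Their Appendix A.1.4 regroups the unknowns as $x_1,x_2,v_1,v_2,x_3,\dots$, which is harmless there because the Hessian has been diagonalized. In the original coordinates, different orders discretize the same flow but give different methods. This paper asks which of them accelerate.

**Main contributions:**

- We find the complexity of NAG-GS in every order. The lower bound applies to all stationary linear coordinatewise schemes.
- We show that symmetric sweeps have complexity exponent $1/2$ or $3/4$, with an explicit criterion.
- We show that solving for the pairs $(x_i,v_i)$ implicitly is unconditionally stable but not accelerated. This follows from a converse to the theorem of Young (1954), which also extends the $\kappa\log n$ barrier of Oswald (1994) from one relaxation parameter to arbitrary memory.

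**Organization:**

- Section 1.1 fixes the setting, and Section 2 defines the schemes and states the results.
- Section 3 gives examples, and Section 4 discusses earlier work.
- Appendix A contains the proofs.

### 1.1 Preliminaries

The scaling factor $\gamma_k$ of NAG-GS converges to the hyperparameter $\mu$. We work in the stationary regime $\gamma=\mu>0$. For $f(x)=\frac12x^\top Ax$ and $y=(x,v)$, the flow of Luo & Chen (2021) is

$$\dot y=Gy,\qquad G=\begin{bmatrix}-I&I\\ I-A/\mu&-I\end{bmatrix}.\tag{1}$$

We omit the additive noise, which does not affect the iteration matrix.

Let $\Gamma$ be a graph on $\{1,\dots,n\}$. The class $\mathcal A(\Gamma,\kappa)$ consists of the real symmetric matrices with spectrum in $[1/\kappa,1]$ whose off-diagonal entries vanish outside the edges of $\Gamma$. The *complexity* of a family of linear iterations on a class of matrices is

$$T=\inf_{\text{parameters}}\ \sup_{A}\ \frac1{1-\rho},\tag{2}$$

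where $\rho$ is the spectral radius and the fraction is $+\infty$ if $\rho\ge1$. The parameters may depend on the class and on the order, but not on $A$. For NAG-GS they are the learning rate $\alpha>0$ and $\mu>0$.

We write $X\circ c$ for the entrywise product, $z^c$ for the matrix $(z^{c_{ij}})$, and $X_K$ for the compression of $X$ to a subspace $K$. Matrix norms are spectral norms. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

## 2 MODEL AND THEORY

### 2.1 Gauss-Seidel splitting in an arbitrary order

An *order* $\sigma$ is a word containing each of the letters $x_1,\dots,x_n,v_1,\dots,v_n$ once. Let $M$ be the lower triangular part of $G$ in this order. The splitting $(y_{k+1}-y_k)/\alpha=My_{k+1}+(G-M)y_k$ is Algorithm 1. The *standard order* $x_1\cdots x_nv_1\cdots v_n$ gives the original method.

**Algorithm 1** One sweep of NAG-GS in the order $\sigma$.

```
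Input: x, v, learning rate α > 0, parameter μ > 0.
  Set a := α/(1+α).
  for each letter of σ, from left to right, do
    if the letter is x_i:  x_i := (1−a) x_i + a v_i
    if the letter is v_i:  v_i := (1−a) v_i + a (x_i − ∂_i f(x)/μ)
  end for
```

The *mask* of $\sigma$ is the matrix $c$ with $c_{ij}=1$ if $x_j$ precedes $v_i$, and $c_{ij}=0$ otherwise. We put $e_i=1-c_{ii}$. The *alternation number* $m=m(\sigma)$ is the number of maximal runs of $x$-letters when $\sigma$ is written around a circle. We denote by $T_\sigma(\Gamma,\kappa)$ the complexity of Algorithm 1 on $\mathcal A(\Gamma,\kappa)$.

The partial derivatives read during sweep $k$ form the vector

$$g^k=Ax^k+(A\circ c)(x^{k+1}-x^k).$$

A *stationary scheme in the order $\sigma$* is any system of recurrences

$$p_i(S)x_i+q_i(S)g_i=0,\qquad p_i(1)=0,\qquad i=1,\dots,n,\tag{3}$$

where $S$ is the shift $k\mapsto k+1$ and $p_i,q_i$ are polynomials. The condition $p_i(1)=0$ lets a coordinate rest wherever its partial derivative vanishes. The spectral radius of (3) is the supremum of the moduli of the zeros of

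$$\chi_A(z)=\det\big[\operatorname{diag}(p_i(z))+\operatorname{diag}(q_i(z))\,(A+(z-1)A\circ c)\big].\tag{4}$$

By Lemma 1 below, Algorithm 1 is such a scheme. The class also allows any number of momentum buffers, with different coefficients in each coordinate.

### 2.2 Convergence analysis of the quadratic case

**Theorem 1.** *There is an absolute constant $\kappa_0$ such that, for the complete graph $\Gamma$, every $n$, every order $\sigma$ and every $\kappa\ge\kappa_0$,*

$$T_\sigma(\Gamma,\kappa)\asymp\sqrt\kappa+\kappa\log m(\sigma).$$

*Moreover, the family of all stationary schemes in the order $\sigma$ has complexity $\gtrsim\kappa\log m(\sigma)$.*

**Remark 1.** Exactly $2n(n!)^2$ orders have $m=1$. They form a fraction $2n/\binom{2n}{n}$ of all orders. Every other order is no faster than gradient descent, up to a constant, and is slower by an unbounded factor as $m$ grows.

For sparse matrices more orders accelerate. Call a real matrix $c$ *$\Gamma$-consistent* if there are numbers $h_1,\dots,h_n$ with

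$$c_{ij}-c_{ii}=h_j-h_i\quad\text{for all adjacent } i,j.\tag{5}$$

**Theorem 2.** *If the mask of $\sigma$ is $\Gamma$-consistent, then Algorithm 1 has the same eigenvalues as in the standard order for every $A\in\mathcal A(\Gamma,\kappa)$, and*

$$\tfrac12\sqrt\kappa\le T_\sigma(\Gamma,\kappa)\le\tfrac12(1+\sqrt\kappa)\qquad(\kappa>1).$$

*Otherwise $T_\sigma(\Gamma,\kappa)=\Theta(\kappa)$ as $\kappa\to\infty$, with constants depending only on $n$. In that case the lower bound holds for all stationary schemes in the order $\sigma$.*

### 2.3 Symmetric sweeps

A classical remedy for the asymmetry of a sweep is to follow it by its reverse. The resulting method has period two, so Theorem 1 does not apply. Let $T_\sigma^{\rm sym}(\kappa)$ be the complexity of this double sweep for the complete graph. Define the zero-one matrix

$$d_{ij}=c_{ij}e_j+(1-e_i)(1-c_{ij}).\tag{6}$$

Call $\sigma$ *mirror-consistent* if $d$ is the indicator of $V\times V^{\mathsf c}$ for some, possibly empty, set $V\subseteq\{1,\dots,n\}$.

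**Theorem 3.** *Let $\kappa\ge\kappa_0$. If $\sigma$ is mirror-consistent, then $T^{\rm sym}_\sigma(\kappa)\asymp\sqrt\kappa$. Otherwise,*

$$\kappa^{3/4}\lesssim T^{\rm sym}_\sigma(\kappa)\lesssim\kappa^{3/4}\sqrt{\log (2m(\sigma))}.$$

### 2.4 Implicit pairs and over-relaxation

Leplat et al. (2022) obtain unconditional stability from a fully implicit scheme, which requires an $n$-dimensional solve. A block splitting over the pairs $(x_i,v_i)$ requires only scalar solves. For $i=1,\dots,n$, it reads

$$\frac{x_i^+-x_i}{\alpha}=v_i^+-x_i^+,\qquad \frac{v_i^+-v_i}{\alpha}=x_i^+-v_i^+-\frac1\mu\,\partial_if(x^+_1,\dots,x^+_i,x_{i+1},\dots,x_n).\tag{7}$$

**Proposition 1.** *For every strongly convex $f\in C^1(\mathbb R^n)$ and all $\alpha,\mu>0$, scheme (7) is well defined and converges to the minimizer from every initial state.*

This scheme uses the diagonal of $A$, so it is not of the form (3). To cover it, let $\mathcal A_1(\Gamma,\kappa)$ be the class of real symmetric matrices with pattern $\Gamma$, unit diagonal and spectrum in $[6/\kappa,6]$. Write $A=I+A_-+A_+$, with strictly lower and upper triangular parts $A_-$ and $A_+$. A *Gauss-Seidel scheme with memory* is a recurrence

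$$p(S)x+q(S)(SA_-+A_+)x=0,\qquad p(1)=q(1),\tag{8}$$

with characteristic polynomial $\det[p(z)I+q(z)(zA_-+A_+)]$. Two examples are:

- successive over-relaxation (SOR), with $p=z-1+\omega$ and $q=\omega$;
- scheme (7), with $p=(z-1)((1+2\alpha)z-1)+\alpha^2z^2/\mu$ and $q=\alpha^2z/\mu$.

Let $T^{\rm GS}(\Gamma,\kappa)$ be the complexity of the family (8) on $\mathcal A_1(\Gamma,\kappa)$. Following Young, $\Gamma$ is *consistently ordered* if there are levels $l_i$ with $l_i-l_j=1$ on every edge with $i>j$.

**Theorem 4.** *The following are equivalent as $\kappa\to\infty$:*

1. *$\Gamma$ is consistently ordered.*
2. *SOR has complexity $O(\sqrt\kappa)$ on $\mathcal A_1(\Gamma,\kappa)$.*
3. *$\liminf T^{\rm GS}(\Gamma,\kappa)/\kappa=0$.*

*For the complete graph with $n\ge3$ and $\kappa\ge\kappa_0$, we have $T^{\rm GS}(\Gamma,\kappa)\asymp\kappa\log n$.*

The implication $1\Rightarrow2$ is due to Young, and the last upper bound is due to Oswald. The new statements are the lower bounds.

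The proofs are arranged as follows:

- Appendix A.1 computes the characteristic polynomials, and Appendix A.2 gives the upper bounds for one sweep.
- Appendix A.3 shows that an inconsistent mask forces an eigenvalue close to $1$. Appendix A.4 deduces Theorems 1 and 2.
- Appendix A.5 treats symmetric sweeps, and Appendix A.6 treats implicit pairs and over-relaxation.

## 3 EXAMPLES

### 3.1 Toy problem

Let $n=2$, and let $A$ have eigenvalues $\mu$ and $\kappa\mu$ with eigenvectors $(1,1)$ and $(1,-1)$. Put $b=a^2(\kappa-1)/2$. By Lemma 1, the characteristic polynomial is

$$\big[(z-1+a)^2+bz\big]^2-b^2z^j,$$

where $j=1$ for $x_1v_1x_2v_2$, $j=2$ for the standard order, and $j=3$ for $v_1x_1v_2x_2$.

For $j=3$ the polynomial is positive at $z=1$. At $z=1+a$, its factor $(z-1+a)^2+bz-bz^{3/2}$ is at most $4a^2-ab/2$. Hence it has a real root above $1$ whenever $a\ge16/(\kappa-1)$.

For instance, take $\kappa=10^3$. The standard order is fastest at $\alpha=2/(\sqrt\kappa-1)\approx0.065$, whereas $v_1x_1v_2x_2$ is unstable for every $\alpha\ge0.017$.

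### 3.2 Some natural orders

Table 1: Complexities on dense quadratics, from Theorems 1 and 3.

| Order | $m$ | One sweep | Symmetric sweep |
|---|---|---|---|
| $x_1\cdots x_nv_1\cdots v_n$ | $1$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| $x_1v_1x_2v_2$ | $2$ | $\kappa$ | $\sqrt\kappa$ |
| $x_1v_1x_2v_2x_3v_3$ | $3$ | $\kappa$ | $\kappa^{3/4}$ |
| $x_1x_2v_1v_2x_3x_4v_3v_4\cdots$, even $n\ge6$ | $n/2$ | $\kappa\log n$ | $\kappa^{3/4}$, up to $\sqrt{\log n}$ |

## 4 RELATED WORKS

Young (1954) proved that consistent ordering suffices for SOR to gain a square root. Condition (5) is modeled on his definition, and the first half of Theorem 2 uses his diagonal similarity. Kahan (1958) showed that the gain survives in any order when the off-diagonal entries are nonpositive; see also Varga (1962). The cycles used to prove Theorem 4 have one edge of the opposite sign.

The closest quantitative result is that of Oswald (1994), who showed that optimally tuned SOR has worst-case complexity $\kappa\log n$. The logarithm comes from triangular truncation (Kwapień & Pełczyński, 1970), as it does here. Sun & Ye (2021) proved lower bounds for cyclic coordinate descent. These bounds concern methods without momentum. Ours allow arbitrary memory and arbitrary interleaving of reads and writes, with parameters tuned to the class of matrices. Kamri et al. (2023) gave numerical evidence that accelerated coordinate descent loses its rate in cyclic order. Lin et al. (2023) accelerate a cyclic method using additional gradient information, which places it outside (3) and (8).

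The standard order is a heavy-ball method, in line with the link between SOR and second-order iterations (Golub & Varga, 1961). Its behavior beyond quadratics is studied by Goujaud et al. (2025) and He & Zhang (2026). Mehra et al. (2026) compare the two orders of a splitting that updates whole vectors. Lemma 3 is the gain-margin argument of Khargonekar & Tannenbaum (1985), which Ugrinovskii et al. (2023) applied to the $\sqrt\kappa$ barrier.

## 5 CONCLUSION AND FURTHER WORKS

On dense quadratics, NAG-GS accelerates exactly when its sweep alternates once per cycle between $x$ and $v$. Any other order costs $\kappa\log m$, and no stationary coordinatewise momentum repairs it. Reversing every second sweep lowers the exponent to $3/4$ or $1/2$.

Our lower bounds concern the asymptotic rate of schemes with constant coefficients. They do not cover learning-rate schedules, orders redrawn at each sweep, or an extra extrapolation of the whole vector between sweeps. The factor $\sqrt{\log(2m)}$ in Theorem 3 also remains to be settled.

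## A CONVERGENCE AND STABILITY ANALYSIS: DETAILS

Throughout, we put

$$a=\frac{\alpha}{1+\alpha},\qquad\beta=1-a,\qquad s=\frac{a^2}\mu,\qquad\tilde s=s(1+\beta)^2.$$

We write $\varepsilon=1/\kappa$, except in Appendix A.6. For fixed parameters, $r=1-\sup_A\rho$ is the worst-case gap. When proving lower bounds on the complexity we may assume $0<r\le1$.

### A.1 Characteristic polynomials

**Lemma 1.** *Let $B=A-\mu I$. One sweep has characteristic polynomial*

$$\begin{aligned}&\det\big[(z-\beta)^2I+s\operatorname{diag}(z^{e_i})(B\circ z^c)\big]\\&\quad=\det\big[(z-1)(z-\beta^2)I+s\operatorname{diag}(z^{e_i})(A\circ z^c)\big].\end{aligned}\tag{9}$$

*The symmetric sweep has characteristic polynomial*

$$\begin{aligned}&\det\big[(z-\beta^2)^2I+\tilde szB+s(z-1)(z-\beta^2)\,B\circ d\big]\\&\quad=\det\big[(z-1)(z-\beta^4)I+\tilde szA+s(z-1)(z-\beta^2)\,A\circ d\big].\end{aligned}\tag{10}$$

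*Proof.* Put $C=B\circ c$, $\bar C=B-C$, $D=\operatorname{diag}(e_i)$ and $\bar D=I-D$. Then $-G=I+\mathcal L+\mathcal U$, where

$$\mathcal L=\begin{bmatrix}0&-D\\C/\mu&0\end{bmatrix},\qquad \mathcal U=\begin{bmatrix}0&-\bar D\\\bar C/\mu&0\end{bmatrix}$$

are strictly lower and upper triangular in the order $\sigma$. The forward and reverse iteration matrices are

$$E=I+a(I+a\mathcal L)^{-1}G,\qquad E'=I+a(I+a\mathcal U)^{-1}G.$$

We use $\det(I+a\mathcal L)=\det(I+a\mathcal U)=1$ and the identity $\det\begin{bmatrix}X&tI\\Y&Z\end{bmatrix}=\det(ZX-tY)$.

The first line of (9) follows from

$$(I+a\mathcal L)(zI-E)=(z-\beta)I+a(z\mathcal L+\mathcal U).$$

Next, $E'E-I=a(2-a)(I+a\mathcal U)^{-1}(I+a\mathcal L)^{-1}G$. Hence

$$(I+a\mathcal L)(I+a\mathcal U)(zI-E'E)=\begin{bmatrix}(z-\beta^2)I-s(z-1)D\bar C&-a(z+\beta)I\\a(z+\beta)B/\mu&(z-\beta^2)I-s(z-1)C\bar D\end{bmatrix}.$$

The first line of (10) follows from the three identities

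$$\bar DD=0,\qquad C\bar D+D\bar C=B-B\circ d,\qquad (z+\beta)^2-(z-1)(z-\beta^2)=(1+\beta)^2z.$$

The second lines of (9) and (10) use $s\mu=a^2$, $e_i+c_{ii}=1$ and $d_{ii}=0$. □

Thus Algorithm 1 has the form (4), with $p_i=(z-1)(z-\beta^2)$ and $q_i=sz^{e_i}$. The next lemma is the usual dyadic bound for triangular truncation.

**Lemma 2.** *Let $\Lambda=3+\log_2m$. For every $X$, we have $\|X\circ c\|\le(\Lambda-1)\|X\|$, and hence $\|X-X\circ c\|\le\Lambda\|X\|$.*

*Proof.* The word $\sigma$ has at most $2m+1$ runs. Label them increasingly by binary strings of a common length, at most $2+\log_2m$. Then $c_{ij}=1$ exactly when the label of $x_j$ is smaller than that of $v_i$.

Split these pairs $(i,j)$ according to the first digit at which the labels differ. For a fixed digit, the pairs form one rectangle for each common prefix, and these rectangles share no rows or columns. Restricting $X$ to their union therefore does not increase its norm. Summing over the digits proves the claim. □

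### A.2 Consistent orders and the general upper bound

**Consistent orders.** Suppose that (5) holds. For $z>0$, the matrix $\operatorname{diag}(z^{e_i})(B\circ z^c)$ has entries $zB_{ij}z^{h_j-h_i}$, so it is similar to $zB$. Hence (9) equals $\det[(z-\beta)^2I+szB]$, as in the standard order.

Take $\mu=\varepsilon$ and $a=2/(1+\sqrt\kappa)$, which is the tuning of Leplat et al. (2022). Then $0\preceq sB\preceq4\beta I$, so all roots have modulus $\beta$. This gives $T_\sigma\le(1+\sqrt\kappa)/2$.

Conversely, in any order, $A=\lambda I$ gives the polynomial $(z-1)(z-\beta^2)+s\lambda z$. Stability for $\lambda=1$ requires a positive value at $z=-1$, so $s<4$. For $\lambda=\varepsilon$, the value at $z=1$ gives $r^2\le s\varepsilon$. Thus $T_\sigma\ge\sqrt\kappa/2$.

**Arbitrary orders.** We show that

$$T_\sigma(\Gamma,\kappa)\le50\Lambda\kappa.\tag{11}$$

Take $\mu=\varepsilon$ and $a=\varepsilon/(25\Lambda)$, so that $0\preceq B\preceq I$. In the notation of Lemma 1, the matrix in (9) is

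$$\big[(z-\beta)^2I+szB\big]+s(z-1)\big(zDC-\bar D\bar C\big).\tag{12}$$

Let $z=(1-a/2)e^{\mathrm i\theta}$. By conjugation we may assume $0\le\theta\le\pi$.

For $\lambda\in[0,1]$, the roots of $(z-\beta)^2+s\lambda z$ are $\beta e^{\pm\mathrm i\varphi}$ with $0\le\varphi\le\pi/2$. Both are at distance at least $a/2$ from $z$. The angle between $z$ and $\beta e^{-\mathrm i\varphi}$ is at least $\theta/2$, so

$$|z-\beta e^{-\mathrm i\varphi}|^2\ge \frac{a^2}4+\frac{\theta^2}{36}\ge\frac{|z-1|^2}{36}.$$

The bracket in (12) is therefore a normal matrix with smallest singular value at least $a|z-1|/12$. The other term has norm at most $2s\Lambda|z-1|=2a|z-1|/25$, which is smaller. So no eigenvalue lies on the circle $|z|=1-a/2$.

The same holds with $B$ replaced by $tB$ for $0\le t\le1$. At $t=0$ all eigenvalues equal $\beta$. By continuity $\rho<1-a/2$, which proves (11).

### A.3 An eigenvalue close to one

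The first lemma shows that a scheme which is fast on multiples of the identity contributes very little to (4) near $z=1$.

**Lemma 3.** *Let $0<\varepsilon\le1/2$. Let $\psi$ be meromorphic on $|z-1|<r$, with $\psi(1)=0$ and no values in $[-1,-\varepsilon]$. Then $|\psi(z)|\le20\varepsilon|z-1|/r$ for $|z-1|\le r/10$.*

*Proof.* The function $g=\psi/(1+\psi)$ is holomorphic, vanishes at $1$, and omits $(-\infty,-\varepsilon']$, where $\varepsilon'=\varepsilon/(1-\varepsilon)\le2\varepsilon$. The map $w\mapsto4\varepsilon'w/(1-w)^2$ sends the unit disc conformally onto the complement of that ray. With $t=|z-1|/r\le1/10$, the Schwarz lemma gives

$$|g(z)|\le\frac{4\varepsilon't}{(1-t)^2}\le10\varepsilon t\le\frac12.$$

Now use $\psi=g/(1-g)$. □

For the rest of this subsection, $c$ is any real matrix such that $\|X\circ c\|\le\Lambda\|X\|$ for all $X$, where $\Lambda\ge1$. A pair $(B,Q)$ of real symmetric matrices is *$\delta$-hard* if the following conditions hold:

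- $0\preceq B\preceq I$, the kernel $K$ of $B$ has dimension one or two, and the nonzero eigenvalues of $B$ are at least $\delta$.
- $\|Q\|\le2$ and $Q_K\succeq I$.
- The matrix $F=(B\circ c)_K$ satisfies $\rho(Q_K^{-1}F)\ge\delta\Lambda$.

**Lemma 4.** *For each $\delta>0$ there is $C_\delta$ with the following property. Let $(B,Q)$ be $\delta$-hard, let $A=B+\varepsilon Q$ with $0<\varepsilon\le1/C_\delta$, and let $r\ge C_\delta\varepsilon/\Lambda$. Let $\Phi$ be a holomorphic matrix function on $|z-1|\le r/10$ such that*

$$\|\Phi(z)\|\le40\varepsilon|z-1|/r+|z-1|^2.\tag{13}$$

*Then $\Phi(z)+A+(z-1)A\circ c$ is singular at some point of this disc.*

*Proof.* In this proof, $O(\cdot)$ hides constants depending only on $\delta$. Put $z=1+\varepsilon w/\Lambda$ with $|w|\le8/\delta$. For large $C_\delta$, these points lie in the disc and $\|\Phi(z)\|=O(\varepsilon/C_\delta)$. The matrix in question is then

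$$B+\varepsilon\big[Q+w(B\circ c)/\Lambda+O(1/C_\delta)\big],$$

and the bracket is $O(1)$. Its block on $K^\perp$ has an inverse of norm $O(1)$. The Schur complement on $K$, divided by $\varepsilon$, is thus holomorphic in $w$ and equals $Q_K+wF/\Lambda+O(1/C_\delta)$. Its determinant is

$$\det Q_K\cdot(1+w\lambda_1)(1+w\lambda_2)+O(1/C_\delta).$$

Here $\lambda_1,\lambda_2$ are the eigenvalues of $Q_K^{-1}F/\Lambda$, with $|\lambda_1|\ge\max(\delta,|\lambda_2|)$, and we set $\lambda_2=0$ if $\dim K=1$.

Take the circle $|w|=2/|\lambda_1|$ if $|\lambda_2|\le|\lambda_1|/4$, and $|w|=8/|\lambda_1|$ otherwise. The main term has modulus at least $1/2$ on this circle and vanishes inside it. For large $C_\delta$, Rouché's theorem gives a zero. □

**Lemma 5.** *Hard pairs exist in the following two situations.*

*(i) If $c$ is not $\Gamma$-consistent, there is a $\delta$-hard pair with pattern $\Gamma$, for some $\delta>0$. If $\Gamma$ is complete and all $c_{ij}\in\{0,\frac12,1\}$, then $\delta\gtrsim1/\Lambda$.*

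*(ii) Suppose that $i_1,\dots,i_k,j_1,\dots,j_k$ are distinct indices with $c_{i_tj_{t'}}=\mathbf 1[t'\le t]$. If $k$ exceeds an absolute constant, there is a $\delta$-hard pair with $\delta\gtrsim\min(1,(\log k)/\Lambda)$.*

*In both cases, for $\varepsilon\le1/3$, the matrix $B+\varepsilon Q$ has spectrum in $[\varepsilon,1]$ and diagonal entries at least $1/6$.*

*Proof.* (i) Put $Q=I$ and $\tau_{ij}=c_{ij}-c_{ii}$. Since $B\circ c-B\circ\tau=\operatorname{diag}(c_{ii})B$ vanishes on $K$, we have $F=(B\circ\tau)_K$. We define $B$ on an edge or a cycle and extend it by $\frac12I$ on the other coordinates.

Suppose first that $\tau_{ij}+\tau_{ji}\ne0$ on some edge. Take $B=\frac14\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$ on that edge. Then $F=-(\tau_{ij}+\tau_{ji})/8\ne0$.

Otherwise $\tau$ is antisymmetric on the edges. Since (5) fails, the sum $H$ of $\tau$ around some cycle of length $k\ge3$ is nonzero. Number the vertices of this cycle $0,\dots,k-1$. Let $W$ be its adjacency matrix with the sign of the edge $\{k-1,0\}$ reversed. The eigenvalues of $W$ are $2\cos((2j+1)\pi/k)$. Hence

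$$B=\frac16\Big(I-\frac{W}{2\cos(\pi/k)}\Big)$$

satisfies $0\preceq B\preceq\frac12I$. Its kernel is spanned by the real and imaginary parts of the vector $u_t=e^{\mathrm i\pi t/k}/\sqrt k$. The matrix $F$ is skew-symmetric, and

$$u^*(B\circ\tau)u=-\frac{\mathrm i\,H\tan(\pi/k)}{6k}\neq0.$$

So $\rho(F)\ge|H|\tan(\pi/k)/(6k)>0$.

If $\Gamma$ is complete, we can take $k=3$. Indeed, if all triangle sums vanished, $h_j=\tau_{1j}$ would satisfy (5). When moreover $c_{ij}\in\{0,\frac12,1\}$, both constructions give $\rho(F)\gtrsim1$, and the nonzero eigenvalues of $B$ equal $1/2$.

(ii) Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto $\mathbf 1^\perp$. Let $Z_{tt'}=1/(\pi(t-t'))$ for $t\ne t'$, and $Z_{tt}=0$. Hilbert's inequality states that $\|Z\|\le1$. Put $Y=\Pi Z\Pi$. On the two groups of indices define

$$B=\frac13\begin{bmatrix}2\Pi&Y\\Y^\top&2\Pi\end{bmatrix},$$

and extend $B$ by the identity. Its nonzero eigenvalues lie in $[1/3,1]$. Its kernel has the orthonormal basis $(\mathbf 1,0)/\sqrt k$, $(0,\mathbf 1)/\sqrt k$.

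We have

$$\sum_{t'\le t}Z_{tt'}=\frac1\pi\sum_{j=1}^{k-1}\frac{k-j}{j}\ge \frac{k(\log k-1)}\pi.$$

The matrix $Y-Z$ has trace norm at most $2$, and the triangular matrix of ones has norm at most $k$. Therefore

$$F_{12}=\frac1{3k}\sum_{t'\le t}Y_{tt'}\ge\frac13\Big(\frac{\log k-1}{\pi}-2\Big)\gtrsim\log k.$$

It remains to choose $Q$. On real $2\times2$ matrices, the function $F\mapsto\max_{I\preceq P\preceq2I}\rho(P^{-1}F)$ is continuous and homogeneous. Suppose that it vanishes at $F$. Then $\operatorname{tr}(P^{-1}F)=0$ for an open set of symmetric $P$, so $F$ is skew-symmetric. Also $\det F=0$, so $F=0$. By compactness, the function is $\gtrsim\|F\|$. Take $Q$ equal to a maximizing $P$ on $K$, and to zero on $K^\perp$.

The last assertion of the lemma is immediate from the constructions. □

### A.4 Proofs of Theorems 1 and 2

Consider a stationary scheme with gap $r>0$. No polynomial $\chi_A$ with $A\in\mathcal A(\Gamma,\kappa)$ vanishes in the disc $|z-1|<r$. Taking $A=\lambda I$ shows that $p_i+\lambda z^{c_{ii}}q_i$ has no zero there for any $\lambda\in[\varepsilon,1]$. In particular $q_i(1)\ne0$.

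Hence $\psi_i=p_i/(z^{c_{ii}}q_i)$ satisfies the hypotheses of Lemma 3, and $\Phi=\operatorname{diag}(p_i/q_i)$ satisfies (13). Moreover,

$$\chi_A(z)=\prod_iq_i(z)\cdot\det\big[\Phi(z)+A+(z-1)A\circ c\big].$$

Suppose that Lemma 5 provides a $\delta$-hard pair with pattern $\Gamma$. If $\kappa\ge \max(3,C_\delta)$, then Lemma 4 forces

$$r<\frac{C_\delta}{\kappa\Lambda}.\tag{14}$$

*Proof of Theorem 2.* The consistent case and the upper bound are in Appendix A.2. In the inconsistent case, apply (14) with Lemma 5(i). For each $n$ there are finitely many graphs and orders, so the constants depend only on $n$. □

*Proof of Theorem 1.* If $m=1$, then $c_{ij}$ depends only on $i$ or only on $j$. So (5) holds, and Theorem 2 applies.

Let $m\ge2$. The upper bound is (11). The word $\sigma$ contains a subsequence $x_jv_ix_{j'}v_{i'}$ or $v_ix_jv_{i'}x_{j'}$. In either case

$$c_{ij}-c_{ij'}-c_{i'j}+c_{i'j'}\ne0,$$

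which contradicts (5) on the complete graph. For $m$ below any fixed absolute constant, Lemma 5(i) and (14) therefore give the lower bound.

For large $m$, choose one letter from each run of $\sigma$, beginning with the first $x$-run. This gives an alternating sequence of length at least $2m-1$. Scan it from the left. Keep a letter if no kept letter has the same index; otherwise discard it together with its successor.

The kept letters alternate, and each causes at most two discards. So they contain a subsequence $x_{j_1}v_{i_1}\cdots x_{j_k}v_{i_k}$ with distinct indices and $k\ge(m-2)/3$. Since $\log k\asymp\Lambda$, Lemma 5(ii) applies with an absolute $\delta$. Then (14) gives $1/r\gtrsim\kappa\log m$. □

### A.5 Symmetric sweeps: proof of Theorem 3

**Upper bounds.** Take $\mu=\varepsilon$, so that $B=A-\mu I$ satisfies $0\preceq B\preceq I$. By Lemma 2, $\|B\circ d\|\le2\Lambda$. If $\sigma$ is mirror-consistent, then $\|B\circ d\|\le1$, and we use $\Lambda=1$ below. Choose

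$$a=\frac{\varepsilon^{1/2}}{100}\ \text{ if $\sigma$ is mirror-consistent},\qquad a=\frac{\varepsilon^{3/4}}{100\sqrt\Lambda}\ \text{ otherwise}.$$

In both cases $a\le10^{-2}$ and $s\Lambda\le10^{-4}$.

It suffices to exclude roots of (10) on $|z|=\beta$. Indeed, all roots equal $\beta^2$ when $B=0$, so deforming $B$ to zero then gives $\rho<1-a$.

Suppose that $z=\beta e^{\mathrm i\theta}$ is a root, and put $y=|1-z|^2$. Since $\beta^2/z=\bar z$, the matrix in (10) divided by $z$ is

$$\Big[\frac{(1-\beta^2)^2-(1+\beta^2)y}{2}+\mathrm i(1-\beta^2)\operatorname{Im}z\Big]I+\tilde sB-sy\,B\circ d.\tag{15}$$

Let $u$ be a unit null vector. Put $\lambda=u^*Bu\in[0,1]$ and $\nu=u^*(B\circ d)u$, so that $|\nu|\le2\Lambda$. The real and imaginary parts of the quadratic form give

$$y\Big(\frac{1+\beta^2}2+s\operatorname{Re}\nu\Big)=(1+\beta)^2\Big(\frac{a^2}2+s\lambda\Big),\qquad a(1+\beta)\operatorname{Im}z=sy\operatorname{Im}\nu.\tag{16}$$

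The first equation and $a^2\le s$ imply $1.9a^2\le y\le7s$. In particular $\cos\theta>0$, and so

$$y-a^2=2\beta(1-\cos\theta)\le2(\operatorname{Im}z)^2/\beta.$$

Hence $|\operatorname{Im}z|\ge\sqrt y/3>0$. The second equation in (16) now gives $a\le16\Lambda s^{3/2}$, that is, $a^2\ge\varepsilon^{3/2}/(16\Lambda)$. This contradicts the second choice of $a$.

In the mirror-consistent case, put $t=1-y/(1+\beta)^2>0$. The last two terms of (15) sum to $\tilde sB\circ t^d$. This matrix is obtained from $\tilde sB$ by multiplying the block $V\times V^{\mathsf c}$ by $t$. It is diagonally similar to a real symmetric matrix, so its spectrum is real. Since $\operatorname{Im}z\ne0$, the matrix (15) is nonsingular, which is again a contradiction.

**Scalar constraints.** Now let $\alpha$ and $\mu$ be arbitrary, with gap $r>0$. For $A=\lambda I$, the eigenvalues are the roots $z_1,z_2$ of $(z-1)(z-\beta^4)+\tilde s\lambda z$. Stability at $\lambda=1$ gives $\tilde s<4$. At $\lambda=\varepsilon$, we have $z_1z_2=\beta^4$ and

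$$\frac1{1-z_1}+\frac1{1-z_2}=\frac{1-\beta^4+\tilde s\varepsilon}{\tilde s\varepsilon}\ge\frac a{\tilde s\varepsilon}.$$

Consequently,

$$r\le2a,\qquad r\le2\tilde s\varepsilon/a.\tag{17}$$

Multiplying gives $r^2\le16\varepsilon$, which completes the mirror-consistent case.

**An unstable oscillation.** Suppose that $\sigma$ is not mirror-consistent. First observe that $d_{ij}d_{ji}=0$:

- If $e_i=0$ and $e_j=1$, then $d_{ij}=1$ and $d_{ji}=0$.
- If $e_i=e_j=0$, then $d_{ij}=1$ means that both letters of index $i$ precede both letters of index $j$.
- If $e_i=e_j=1$, then $d_{ij}=1$ means that both letters of index $j$ precede both letters of index $i$.

Assume that $d-d^\top$ sums to zero around every triangle. Then $d_{ij}-d_{ji}=h_i-h_j$ for integers $h_i$ that differ by at most one. By the observation, $d_{ij}=\mathbf 1[h_i-h_j=1]$, so $\sigma$ would be mirror-consistent.

Hence some triangle has a nonzero sum. We restrict attention to its three coordinates and let $A$ be the identity on the others. Let $J$ be the $3\times3$ matrix of ones, and put

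$$K=\ker J,\qquad Y=(d+d^\top)/8,\qquad W=(d-d^\top)/8.$$

The nonzero triangle sum means that $W_K\ne0$. So $W_K$ has eigenvalues $\pm\mathrm i\omega$ with $\omega>0$. There are finitely many $3\times3$ patterns $d$, so all constants below are absolute.

For a small absolute constant $\eta_0$, set

$$\eta=\frac{\eta_0\tilde s}4\le\eta_0,\qquad A=\frac{\eta_0}4\,(I+J+\eta Y).$$

This matrix has spectrum in $[\varepsilon,1]$ when $\kappa\ge8/\eta_0$. For $|w-\mathrm i\omega|\le\omega/2$, define $z$ by

$$2-z-1/z=\eta(1+\eta w),\qquad|z|>1.$$

The right-hand side is not real, so $z$ is well defined and holomorphic in $w$. Also $|z-1|=O(\sqrt\eta)$. The second matrix in (10), divided by $z\eta$, equals

$$J+\eta\,(Y-wI-d/4)+O(\eta^2+a\eta^{-1/2})=J-\eta\big[wI+W+O(\eta+a\eta^{-3/2})\big].$$

Suppose that $a\eta^{-3/2}$ is sufficiently small. The Schur complement on $K$, divided by $\eta$, then has determinant

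$$w^2+\omega^2+O(\eta+a\eta^{-3/2}).$$

By Rouché's theorem, it vanishes somewhere in $|w-\mathrm i\omega|<\omega/2$. This gives an eigenvalue with $|z|>1$.

Stability therefore requires $a\gtrsim\tilde s^{3/2}$. By (17),

$$r^4\le2a\Big(\frac{2\tilde s\varepsilon}{a}\Big)^3=\frac{16\tilde s^3\varepsilon^3}{a^2}\lesssim\varepsilon^3.$$

This proves the lower bound $\kappa^{3/4}$. □

### A.6 Implicit pairs and over-relaxation

*Proof of Proposition 1.* We use the classical energy argument for relaxation methods. Put $u=v-x$, and let $g_i$ be the partial derivative in (7). The update becomes

$$x_i^+=x_i+\alpha u_i^+,\qquad u_i^+-u_i=-2\alpha u_i^+-\alpha g_i/\mu.$$

Since $g_i$ is continuous and nondecreasing in $u_i^+$, there is exactly one solution.

By convexity, the update increases $f$ by at most $\alpha g_iu_i^+$. It increases $\frac\mu2u_i^2$ by at most

$$\mu u_i^+(u_i^+-u_i)=-2\alpha\mu(u_i^+)^2-\alpha g_iu_i^+.$$

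So a sweep decreases $f(x)+\frac\mu2\|u\|^2$ by at least $2\alpha\mu\|u^+\|^2$. The iterates are therefore bounded and $u^k\to0$. It follows that $x^{k+1}-x^k\to0$ and $g^k\to0$. Uniform continuity of $\nabla f$ on bounded sets gives $\nabla f(x^k)\to0$, and strong convexity gives convergence. □

*Proof of Theorem 4.* Let $\varepsilon=6/\kappa$. Let $c_{ij}$ equal $1$, $\frac12$ or $0$ according as $j<i$, $j=i$ or $j>i$. This is the mask of $v_1x_1\cdots v_nx_n$ plus $\frac12I$, so Lemma 2 gives $\|X\circ c\|\le\Lambda\|X\|$ with $\Lambda=3+\log_2n$. Condition (5) for this matrix is exactly consistent ordering, with $l_i=-2h_i$.

**Upper bounds.** We use Young's theorem (Young, 1954) for a positive definite, consistently ordered $A$ with unit diagonal. It states that the spectrum of $I-A$ is symmetric about zero, and that SOR has spectral radius $\omega-1$ whenever

$$\frac{2}{1+\sqrt{1-\rho(I-A)^2}}\le\omega<2.$$

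In our class $\rho(I-A)\le1-\varepsilon$. This gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

For any graph, Oswald's bound can be recovered as follows. Let $z$ be an SOR eigenvalue with unit eigenvector $u$, and choose $1/\omega=\Lambda+\frac12$. Write $u^*(A\circ c)u=\lambda/2+\mathrm i\nu$, where $\lambda=u^*Au\in[\varepsilon,6]$ and $|\nu|\le6\Lambda$. Then $(z-1)(\Lambda+\lambda/2+\mathrm i\nu)+\lambda=0$, so

$$1-|z|^2=\frac{2\Lambda\lambda}{(\Lambda+\lambda/2)^2+\nu^2}\gtrsim\frac\varepsilon\Lambda.$$

**Lower bounds.** Suppose that $\Gamma$ is not consistently ordered, and consider a scheme (8) with gap $r>0$. Take $A$ with unit diagonal and a single off-diagonal pair equal to $t\in[0,1-\varepsilon]$, placed on an edge of $\Gamma$. Its characteristic polynomial is $p^{n-2}(p^2-q^2zt^2)$, and this has no zero in $|z-1|<r$.

Taking $t=0$ shows that $p$ has no zero there, so $q(1)=p(1)\ne0$. Therefore

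$$\psi(z)=\frac{p(z)}{q(z)\sqrt z}-1$$

vanishes at $1$ and omits $[-1,-\varepsilon]$. By Lemma 3, the function

$$\phi(z)=\frac{p(z)}{q(z)}-\frac{1+z}2=\sqrt z\,\psi(z)-\frac{(\sqrt z-1)^2}2$$

satisfies the bound (13).

Let $A=B+\varepsilon Q$ come from Lemma 5, and let $\Delta$ be its diagonal. Since $\frac16I\preceq\Delta\preceq I$, the matrix $\hat A=\Delta^{-1/2}A\Delta^{-1/2}$ belongs to $\mathcal A_1(\Gamma,\kappa)$. Moreover,

$$\Delta^{1/2}\big[pI+q(z\hat A_-+\hat A_+)\big]\Delta^{1/2}=q\,\big[\phi\Delta+A+(z-1)A\circ c\big].$$

Lemma 4 with $\Phi=\phi\Delta$ gives $r<C_\delta\varepsilon/\Lambda$ as soon as $\varepsilon\le\min(1/3,1/C_\delta)$.

With Lemma 5(i), this shows that $T^{\rm GS}(\Gamma,\kappa)=\Omega(\kappa)$, which proves $3\Rightarrow1$. The complete graph with $n\ge3$ is not consistently ordered, so the same argument gives its lower bound for bounded $n$. For large $n$, apply Lemma 5(ii) with $j_t=2t-1$, $i_t=2t$ and $k=\lfloor n/2\rfloor$. Then $\delta$ is an absolute constant, and $T^{\rm GS}(\Gamma,\kappa)\gtrsim\kappa\log n$. □
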